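# The Reach of the Fibered Picture of a Glassy Basin: A Bound on Irreversibility and a Phase with Exponentially Many Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charbonneau, Folena, Malatesta, Rizzo and Zamponi describe the basin of an equilibrium state of the spherical 3-spin glass as a convex core, ending at an overlap $q_{\rm mg}$, surrounded by a shell dominated by a few deep fibers, ending at the irreversibility overlap $q_{\rm irr}$. They leave open whether other models can have $q_{\rm irr}>q_{\rm mg}$, and whether the dominant fibers can be exponentially many. We prove that $q_{\rm irr}\le q_{\rm mg}$ for every spherical mixture in its clustered phase whose replicon has no zero at or above the equilibrium overlap. This covers all pure models. We then construct a two-term mixture, of very large degrees, whose dominant fibers have arbitrarily large complexity on an interval of overlaps that contains $q_{\rm irr}$ and extends into the reversible regime. On part of that interval the dynamical potential converges exponentially fast to the Franz–Parisi potential, and the rare trajectories are shared among exponentially many fibers.

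## I. Introduction

In the mid '90s, Franz and Parisi probed a metastable state by holding a second configuration at a fixed overlap $q$ with an equilibrium configuration $\tau$ [2]. Barrat and Franz then asked whether that configuration falls back to the state of $\tau$ once it is released [3]. By time reversal, their question also concerns the first stage of an activated escape. It has recently been placed at the center of a theory of instantons for the random first-order transition (RFOT) class [1].

### A. Basins in glasses: state of the art

*The fibered picture –* For the pure 3-spin model, Ref. [1] combines replica calculations [2–4], dynamical equations and simulations. The fixed-overlap slices are replica symmetric down to $q_{\rm mg}$. They then split into fibers, of which the few deepest carry the measure. Released configurations return until $q_{\rm irr}<q_{\rm mg}$. Before that point, the cost of reaching $q$ in a long but finite time is argued to approach the Franz–Parisi (FP) potential. This convergence has since been worked out for $p=2$ in the weak-noise limit [5].

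*Rigorous methods –* The mean-field dynamical equations are established for starts that are independent of the disorder [6] and for Gibbs starts [7]. Their long-time behavior is understood at sufficiently high temperature [8] and in stationary situations [7]. Langevin dynamics from a random start is known not to find stable wells [9]. We know of no published proof of return that reaches the marginal overlap. Shattering into exponentially many clusters has been proved for the unconstrained measure of pure models of large degree [10]. Those clusters are traps, whereas a reversible fiber must drain into the reference state.

*The problem –* Reference [1] identifies two ways in which its picture might fail in other models. Its discussion suggests that non-anomalous instantons could occur if $q_{\rm irr}>q_{\rm mg}$. Its last appendix asks for a phase whose dominant fibers have positive complexity. We address both for spherical mixtures.

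### B. Main results

*1. The convex regime is reversible –* Suppose that the model is in its clustered phase and that the replicon has no zero at or above $q_{\rm eq}$. Then a configuration released from any $q\in[q_{\rm mg},q_{\rm eq})$ returns to overlap $q_{\rm eq}$ (Theorem 1). The proof has no small parameter. It uses the entropy-production bound of Cugliandolo, Dean and Kurchan [11], and treats the initial condition by iterative conditioning in the manner of Bolthausen [12]. The key step shows that positivity of the response keeps the dynamics away from marginality, so that it loses its memory.

*2. The dominant fibers need not be few –* In an explicit mixture of two very large degrees, the dominant fibers have positive complexity from inside the reversible regime up to and including $q_{\rm irr}$ (Theorem 2). Widely separated degrees are a familiar source of new phases [13], and we detect clusters by the planting method of Ref. [10]. Here the narrow component is too weak to trap anything near the state, yet strong enough to shatter its slices.

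*3. Fibers need not slow the dynamics –* In the same model, some shattered slices lie in a region where the energy is uniformly convex. For these slices the dynamical potential converges exponentially fast.

### C. Structure of the paper

Section II defines the models and states the theorems. Section III presents the dynamical equations, Sec. IV proves Theorem 1, and Sec. V proves Theorem 2. Section VI discusses what remains open. Two technical proofs are given in the appendices.

## II. Methods

### A. Spherical mixtures

Write $\langle x,y\rangle=x\cdot y/N$ and $|x|^2=\langle x,x\rangle$, and let $\mathbb S=\{|x|=1\}$. Distances are measured in this norm. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Let $G$ be the centered Gaussian polynomial with covariance $N\xi(\langle x,y\rangle)$. Sign and temperature are absorbed in $G$, so the pure model has $\xi(s)=\beta^2s^p/2$.

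Given $H$, the Gibbs measure is $\pi\propto e^{H}$. The Langevin dynamics $x_t$ has generator $\mathcal L=\Delta+\nabla H\cdot\nabla$ on the Euclidean sphere of radius $\sqrt N$. Its noise is the tangential part of $\sqrt2\,dW_t$. In the *equilibrium ensemble*, $H=G$ and $\tau\sim\pi$. Define
$$S_q=\{x:|\langle x,\tau\rangle-q|\le 1/N\},\qquad \pi_q=\pi(\cdot\,|S_q),\qquad V_t(q)=-\tfrac1N\ln \mathbb P(x_t\in S_q\mid H,\ x_0=\tau).$$
The last quantity is the dynamical potential of Ref. [1].

### B. Characteristic overlaps and statement of the theorems

Set
$$h(s)=\frac1{1-s}-\xi'(s),\qquad f(s)=s-(1-s)^2\xi'(s).$$
The clustered phase $T_{\rm s}\le T<T_{\rm d}$ corresponds to
$$\xi(s)+s+\ln(1-s)\le0\ \text{ on }[0,1),\qquad \min_{[0,1)} h<1. \tag{1}$$
In particular, $\xi$ is not quadratic. The equilibrium overlap $q_{\rm eq}$ is the largest root of $h=1$.

The replica symmetric self-overlap $s$ of the slice $q$ solves $f(s)=q^2$, and its replicon is $h'(s)$. Let $s_{\rm mg}$ be the largest zero of $h'$ in $[0,1)$, and let $q_{\rm mg}=\sqrt{f(s_{\rm mg})}$. (For $p=3$ and $\beta=1.695$ this gives $0.517$; Ref. [1] tabulates $0.5134$.) Our structural assumption is
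$$s_{\rm mg}<q_{\rm eq}. \tag{2}$$
It follows from (1) whenever $\{h'\le0\}$ is an interval, because $h$ is then minimal at $s_{\rm mg}$. It therefore holds when $\xi''$ is log-concave, which includes all pure models and all $p+(p+1)$ mixtures.

Call $q$ *reversible* if, for $x_0\sim\pi_q$ in the equilibrium ensemble and every $\varepsilon>0$,
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P\big(|\langle x_t,\tau\rangle-q_{\rm eq}|>\varepsilon\big)=0 .$$
Let $q_{\rm irr}$ be the infimum of those $q$ for which every overlap in $[q,q_{\rm eq})$ is reversible.

**Theorem 1.** *Under (1) and (2), one has $0<q_{\rm mg}<q_{\rm eq}$, and every $q\in[q_{\rm mg},q_{\rm eq})$ is reversible. Hence $q_{\rm irr}\le q_{\rm mg}$.*

**Theorem 2.** *There is a constant $b$ such that the following holds for all sufficiently large integers $n$ and all integers $p\ge e^{3n^4}$. Let*
$$\xi(s)=As^p+bs^P,\qquad A=n^4,\qquad P=n^3p,$$
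*and label positive overlaps by $r=p(1-q^2)$. This model satisfies (1) and (2). In the equilibrium ensemble:*

*(a) $r_{\rm mg}\le5/n^2$ and $2\ln n\le r_{\rm irr}\le n$.*

*(b) Fix $r\in[1/100,n]$. With probability tending to one, $S_q$ contains sets, called fibers, of diameter at most $2P^{-1/2}$ and at mutual distances at least $5P^{-1/2}$. Their total $\pi_q$-mass is at least $1-e^{-N/3}$, and each has mass at most $n^{-N/3}$.*

*(c) Fix $r\in[1/100,1/10]$ and $t$ with $\varepsilon_t:=A/(e^{Apt/4}-1)\le1/100$. Let $\mathcal K$ be the cap $r\le1/2$ around $\tau$, and let $V(q)=-N^{-1}\ln\pi(S_q|\mathcal K)$. With probability tending to one,*
$$|V_t(q)-V(q)|\le\varepsilon_t+o(1).$$
*Moreover, a trajectory from $\tau$ conditioned on $x_t\in S_q$ ends in some fiber with probability at least $1-e^{-N/4}$, and in any given fiber with probability at most $n^{-N/4}$.*

The proof shows that the weight of $\mathcal K$ concentrates at overlap $q_{\rm eq}$. Thus $V$ is the FP potential measured from its metastable minimum.

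### C. Planting and two quoted results

In the *planted ensemble*, $\tau$ is uniform and $H=G+N\xi(\langle\tau,\cdot\rangle)$. Its density relative to the equilibrium ensemble is $Z/\mathbb EZ$, where $Z$ is the partition function. Under (1) this ratio is $e^{o(N)}$ in probability [14–16]. An event of planted probability at most $e^{-cN}$ therefore has vanishing equilibrium probability. We work in the planted ensemble and transfer in this way.

Outside an event of exponentially small probability, $H/N$, $|\nabla H|$ and the Lipschitz constant of $\nabla H$ are bounded on $|x|\le2$ [16, Prop. 2.12]. We discard that event. Projecting $S_q$ onto the exact slice then changes $H$ by $O(1)$, so the two Gibbs measures agree up to bounded factors. Constants $K,c>0$ never depend on $N$.

**Free energy** ([14, 15]; see [16, Thm. 1.1, Lemma 1.2]). On the sphere $|y|^2=1-z$, take a Gaussian field of covariance $N[\xi(z+u)-\xi(z)-\xi'(z)u]$, where $u=\langle y,y'\rangle$. Add $N\lambda\langle e,y\rangle$ with $|e|=1$. For every $s\in[z,1)$, the limiting free energy is at most
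$$\mathcal P(z,\lambda,s)=\tfrac12\Big[\xi(1)-\xi(s)+(\lambda^2-\xi'(z))(1-s)+\frac{s-z}{1-s}+\ln\frac{1-s}{1-z}\Big]. \tag{3}$$
Equality holds if the function
$$u\mapsto\lambda^2+\xi'(u)-\xi'(z)-\int_z^u(1-\max(v,s))^{-2}dv \tag{4}$$
is nonnegative on $[z,s]$ and nonpositive on $[s,1)$.

**State evolution** ([17, Prop. 3.1], linear case). Let each $v_i$ be a fixed linear combination of $z_0,\dots,z_{i-1}$ and of finitely many auxiliary vectors, which are independent of $G$ and have a convergent Gram matrix. Let $r_{il}$ be the coefficient of $z_l$ in $v_i$, and put
$$z_i=\nabla G(v_i)-\sum_{l<i}\xi''(\langle v_i,v_l\rangle)\,r_{il}\,v_l .$$
Then all inner products converge in probability. The $z_i$ become orthogonal to the auxiliary vectors, and $\langle z_i,z_l\rangle-\xi'(\langle v_i,v_l\rangle)\to0$. Reference [17] has one initial vector. This suffices, since by rotation invariance only the auxiliary Gram matrix matters, and coordinatewise functions of one vector can realize it.

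## III. Dynamical Equations

Throughout Secs. III and IV we assume (1) and (2).

### A. The force on a slice

On $[s_{\rm mg},1)$ we have $(1-s)^2\xi''(s)\le1$, and both $h$ and $f$ are strictly increasing. Also
$$f(s)-s^2=(1-s)^2(h(s)-1),$$
and $f(s_{\rm mg})>0$ because $\xi'(s)<s\xi''(s)$. Thus $0<q_{\rm mg}<q_{\rm eq}$.

**Lemma 3.** *For $s\in[s_{\rm mg},1)$ and $q=\sqrt{f(s)}$, the quantity $(1-s)\xi'(q)-q$ has the sign of $q_{\rm eq}-s$.*

*Proof.* The case $s=q_{\rm eq}$ is immediate. If $s<q_{\rm eq}$, then $q=\theta s$ with $0<\theta<1$. Convexity of $y\mapsto\ln\xi'(e^y)$ gives $\xi'(q)\ge\xi'(s)\theta^k$, where
$$k=\frac{s\xi''(s)}{\xi'(s)}\le\frac s{s-q^2}=\frac1{1-s\theta^2}.$$
Using $\ln y\ge1-1/y$, we get
$$\ln\frac{(1-s)\xi'(q)}q\ \ge\ \ln\frac{1-s\theta^2}{1-s}+\frac{s\theta^2\ln\theta}{1-s\theta^2}\ \ge\ \frac{s(1-\theta^2+\theta^2\ln\theta)}{1-s\theta^2}>0 .$$
If $s>q_{\rm eq}$, then $q>s\ge q^2$. The inequality $h(q)>h(s)$ gives
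$$(1-s)\xi'(q)-q<(q-s)\Big[\frac1{1-q}-\frac{1+q}{1-s}\Big]\le0.\qquad\square$$

Fix $q\in[q_{\rm mg},q_{\rm eq})$. Let $\bar s\ge s_{\rm mg}$ solve $f(\bar s)=q^2$, and put $\bar\chi=1-\bar s$. By the lemma,
$$\bar\chi\,\xi'(q)>q. \tag{5}$$

### B. The released dynamics

Extend $x_t$ to $t\le0$ as the stationary Langevin dynamics within the slice. Let $\Pi$ be the projection orthogonal to $\tau$. The spherical multiplier is $1+\langle x,\nabla H\rangle$ for $t\ge0$, and $(1+\langle\Pi x,\nabla H\rangle)/(1-q^2)$ for $t<0$.

**Proposition 4.** *The overlaps $\langle x_t,x_u\rangle$ and $\langle x_t,\tau\rangle$ and the multiplier converge in probability to deterministic functions $C(t,u)$, $Q(t)$ and $\mu(t)$. For $u\le v\le t$,*
$$\langle x_t,W_v-W_u\rangle\to\sqrt2\int_u^vR(t,u')\,du' .$$
*There are vectors $m_k$, depending only on $(H,\tau)$, such that $|m_k|^2\to\bar s$ and $\langle x_t,m_k\rangle\to a(t)$ as $N\to\infty$ and then $k\to\infty$. For $t\le0$, $a(t)=\bar s$.*

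*Fix any $L>0$. Put $\Sigma=\xi''(C)R$, $w(t)=C(t,-L)-a(t)$ and $\alpha=\xi'(a+w)-\xi'(a)$. For $t\ge u\ge-L$, the functions $C,R,Q,a,w$ are nonnegative, $R$ is bounded on bounded lags, and*
$$\partial_tR(t,u)=-\mu R(t,u)+\int_u^t\Sigma(t,v)R(v,u)\,dv,\qquad R(u,u)=1, \tag{6}$$
$$w'=-\mu w+\int_{-L}^t\Sigma(t,v)w(v)\,dv+\bar\chi\alpha . \tag{7}$$
*Define*
$$F_\tau=\xi'(Q)+\int_{-L}^t\Sigma(t,v)Q(v)\,dv+q\alpha,$$
$$F_x=Q\xi'(Q)+\int_{-L}^t[\xi'(C)+C\xi''(C)](t,v)\,R(t,v)\,dv+(a+w)\alpha+w\xi'(a).$$
*Then $\mu=(1+F_x-qF_\tau)/(1-q^2)$ for $t<0$, while for $t>0$*
$$Q'=-\mu Q+F_\tau,\qquad \mu=1+F_x. \tag{8}$$
*The convergence to $Q(t)$ also holds in the equilibrium ensemble.*

These are equations of Barrat–Franz type [3]. They are proved in Appendix A, which also shows that, for fixed $q'\le q$ near $q$,
$$\tfrac1N\ln\int_{S_{q'}}e^H\le\Phi(q')+o(1),\quad \Phi(q')=\xi(q')+\tfrac12\Big[\xi(1)-\xi(\bar s)+\frac{\bar s-q'^2}{\bar\chi}+\ln\bar\chi\Big], \tag{9}$$
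with equality at $q'=q$.

### C. Entropy production

For fixed $H$ and $u\ge0$, let $ND(u)$ be the relative entropy of the law of $x_u$ with respect to $\pi$, and let $NI(u)$ be its relative Fisher information. Then $D(0)\le K$ and $D'=-I$, so
$$\int_u^v\sqrt I\le\sqrt{(v-u)(D(u)-D(v))}.$$
Along a subsequence in $N$, $\mathbb ED$ converges to a bounded nonincreasing function. For bounded $v-u$, the expectation of this integral therefore vanishes as $N\to\infty$ and then $u\to\infty$.

For vector-valued $\phi,\psi$, put $\Gamma(\phi,\psi)=N^{-1}\sum_i\nabla\phi_i\cdot\nabla\psi_i$, with tangential gradients. Integration by parts gives
$$\big|\mathbb E[\langle\mathcal L\phi,\psi\rangle+\Gamma(\phi,\psi)](x_u)\big|\le{\rm Lip}(\phi)\,\sup|\psi|\,\sqrt{I(u)}. \tag{10}$$
The map $\phi_\ell(x)=\mathbb E[x_{u+\ell}|x_u=x]$ is $e^{K\ell}$-Lipschitz, by the standard gradient estimate for bounded Hessians. Three consequences follow. In each, $o(1)$ refers to $u\to\infty$ at fixed $\ell$, after $N\to\infty$.

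**(E1) Fluctuation–dissipation.** For $u\le v\le\min(t,u+\ell)$, uniformly in $t$,
$$C(t,v)-C(t,u)=\int_u^vR(t,u')\,du'+o(1).$$
Indeed, the $u$-derivative of $\mathbb E\langle\phi_{t-u}(x_u),x_u\rangle$ is $\mathbb E[\langle\phi_{t-u},\mathcal L\,{\rm id}\rangle+2\Gamma(\phi_{t-u},{\rm id})]$. By (10), this equals $\mathbb E\Gamma(\phi_{t-u},{\rm id})+O(\sqrt I)$. Itô's formula identifies $\mathbb E\langle x_t,W_v-W_u\rangle$ with $\sqrt2\int_u^v\mathbb E\Gamma$. For $v\le0$ the slice dynamics is reversible, and the identity holds without error.

**(E2) Slow variation.** The functions $Q(u)$, $\mu(u)$, $a(u)$ and $C(u+\ell,u)$ vary by $o(1)$ on bounded intervals. Each is the limiting mean of a Lipschitz function of $x_u$, and such a mean has derivative $O(\sqrt I)$.

**(E3) Approximate symmetry.** We have $\mathbb E|\phi_\ell(x_u)|^2=C(u+2\ell,u)+o(1)$. By (10), the $y$-derivative of $\mathbb E\langle\phi_{\ell+y},\phi_{\ell-y}\rangle(x_u)$ is $O(\sqrt{I(u)})$. Integrate over $y\in[0,\ell]$, average $u$ over a unit interval, and use the slow variation of both sides.

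## IV. Reversibility of the Convex Regime

### A. Stationary profiles and the past

Suppose that $C(t,u)=c(t-u)$ and $R=-c'(t-u)\ge0$ solve (6) with constant $\mu$. Let $s=c(\infty)$. The response and its derivative are integrable in the lag, so the response tends to zero. Integrating (6) gives $-1=(1-s)[-\mu+\xi'(1)-\xi'(s)]$. Thus
$$s<1,\qquad \mu=\xi'(1)+h(s). \tag{11}$$

This applies at negative times. Evaluating $\mu$ at $t=-L$, where $a=\bar s$ and $w=\bar\chi$, gives $\mu=\xi'(1)+h(\bar s)$. Since $w\ge0$, the plateau is at least $\bar s$. By strict monotonicity of $h$, it equals $\bar s$.

For $t\ge0$, (E1) shows that $C(t,u)$ is nondecreasing in $u\le0$. Apply Cauchy–Schwarz to $x_t$ and $L^{-1}\int_{-L}^0x_u\,du-m_k$. This gives
$$w(t)\le\frac1L\int_{-L}^0[C(t,u)-a(t)]\,du\le\Big[\frac1{L^2}\iint_{[-L,0]^2}C-\bar s\Big]^{1/2}. \tag{12}$$
Hence $\sup_{t\ge0}w(t)\to0$ as $L\to\infty$.

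### B. The future stays away from marginality

We claim that $Q(t)\ge q$ for all $t$. By (5), $\Phi'(q)>0$. If the claim failed, continuity would give $Q(t)=q'$ for some $t$ and some $q'$ just below $q$, with $\Phi(q')<\Phi(q)$. For any set $E$, invariance of $\pi$ gives
$$\mathbb P(x_t\in E\mid H,\tau)\le\pi(E)/\pi(S_q). \tag{13}$$
For a sufficiently thin fixed band around $q'$, this is exponentially small by (9) and the Lipschitz bound on $H$. That contradicts $Q(t)=q'$.

Now translate time along any sequence tending to infinity. By equicontinuity and (E2), along a subsequence $Q$ and $\mu$ tend to constants $Q_*$ and $\mu_*$, and $C$ tends to a stationary profile $c$. The response converges by continuous dependence in (6). By (E1), its limit is $-c'$. So (11) holds with $s=c(\infty)$.

In the equation for $Q$, discard $q\alpha$ and the contribution of long lags, which are nonnegative. In the limit,
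$$0\ge-\mu_*Q_*+\xi'(Q_*)+Q_*[\xi'(1)-\xi'(s)].$$
The ratio $\xi'(Q)/Q$ is nondecreasing. Together with (11) and (5), this yields
$$1-s\le\frac{Q_*}{\xi'(Q_*)}\le\frac q{\xi'(q)}<\bar\chi .$$
Since $\mu$ is bounded, all limiting plateaus lie in a compact subset of $(s_{\rm mg},1)$.

For large $t$, define $s(t)>s_{\rm mg}$ by $\xi'(1)+h(s(t))=\int_t^{t+1}\mu$. By (E2), $s'(t)\to0$. Put
$$\chi(t)=1-s(t),\qquad g(t)=\sqrt{\xi''(s(t))},\qquad\theta(t)=\chi(t)g(t).$$
Then $g$ is bounded away from zero, and $\theta(t)\le1-2\eta$ for some $\eta>0$.

The limiting pairs $(c,s)$ form a compact set, so $c(\ell)\downarrow s$ uniformly by Dini's theorem. Given $\varepsilon>0$, all sufficiently large $\ell$ therefore have the following properties at sufficiently late times $t,u$:
$$\int_{t-\ell}^tR(t,v)\,dv\ge\chi(t)-\varepsilon,\qquad\int_{t-\ell}^t\Sigma(t,v)\,dv\le\mu(t)-\frac1{\chi(t)}+\varepsilon, \tag{14}$$
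$$\xi''(C(t,u))\le(1+\varepsilon)g(t)g(u)\quad(t\ge u+\ell),\qquad a(t)\le\sqrt{\bar s\,s(t)}+\varepsilon. \tag{15}$$

The bounds (14) follow from the limiting profiles and (11). For (15), let $\bar x_u$ be the average of the trajectory on $[u,u+\ell/2]$. By (E1), $R\ge0$ and the Markov property,
$$C(t,u)\le\lim_N\mathbb E\langle\phi_{\ell/2}(x_{t-\ell/2}),\bar x_u\rangle+o(1).$$
For large $\ell$, the mean squared norms of these two vectors are close to $s(t)$ and $s(u)$, the first by (E3). Now use Cauchy–Schwarz and $\xi''(\sqrt{ss'})^2\le\xi''(s)\xi''(s')$. Similarly, (E2) shows that $a(t)$ is close to $\langle\bar x_t,m_k\rangle$, which gives the second bound.

### C. Loss of memory

Choose $\varepsilon$ small compared with $\eta$, then $\ell$, then $\gamma>0$ with $\gamma\ell\le\varepsilon$, and finally $t_0$ large. Define
$$Y(t)=\int_{t_0}^tR(t,u)e^{\gamma(t-u)}g(u)\,du .$$
By (6),
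$$Y'=g-(\mu-\gamma)Y+\int_{t_0}^t\Sigma(t,v)e^{\gamma(t-v)}Y(v)\,dv,\qquad Y(t_0)=0.$$

Suppose there is a first time $t$ at which $Y=\theta+\eta$. Before that time $Y\le1$. By (14) and slow variation, lags below $\ell$ contribute at most $(\mu-1/\chi)(\theta+\eta)+O(\varepsilon)$ to the integral. Longer lags occur only if $t>t_0+\ell$. By (15) and (14), they contribute at most
$$(1+\varepsilon)g(t)\int_{t_0}^{t-\ell}R(t,v)e^{\gamma(t-v)}g(v)\,dv\le g(t)\,[Y(t)-\theta(t)]+O(\varepsilon).$$
Therefore
$$Y'(t)\le g-\frac{\theta+\eta}\chi+g\eta+O(\varepsilon)=-\frac{\eta(1-\theta)}\chi+O(\varepsilon).$$
This is less than $\theta'(t)=o(1)$, which is impossible at a first contact. We conclude that
$$\int_{t_0}^tR(t,u)e^{\gamma(t-u)}g(u)\,du\le1-\eta\qquad(t\ge t_0). \tag{16}$$

It remains to control the memory of earlier times. For $t\ge t_1$, the solution of $y'=-\mu y+\int_{t_1}^t\Sigma y+\psi$ is
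$$y(t)=R(t,t_1)y(t_1)+\int_{t_1}^tR(t,v)\psi(v)\,dv. \tag{17}$$
For $u\le t_1$, positivity gives $R(t,u)\ge R(t,t_1)R(t_1,u)\ge R(t,t_1)e^{-K(t_1-u)}$. By (16), $R(t,t_1)=O(e^{-\gamma t})$ for each $t_1\ge t_0+1$.

Use (12) and (15) to fix $L$ and $t_1\ge t_0+1$ so large that
$$\bar\chi\,\xi''(a(t)+w(t))\le(1+\eta)g(t)\qquad(t\ge t_1). \tag{18}$$
This only requires $\bar\chi^2\xi''(\bar s)\le1$, so the endpoint $q=q_{\rm mg}$ is included.

For $u\in[-L,t_1]$, let $\Psi(u)=\sup_{t_1\le t\le t_2}e^{\gamma t}R(t,u)$. Apply (17) to $R(\cdot,u)$, with source $\psi(v)=\int_u^{t_1}\Sigma(v,u')R(u',u)\,du'$. Using (16),
$$\Psi(u)\le K+K\int_u^{t_1}\Psi ,$$
with $K$ independent of $t_2$. Gronwall's lemma gives $R(t,u)\le Ke^{-\gamma t}$ for these $u$.

Next apply (17) to (7), using $\alpha\le\xi''(a+w)w$ and (18):
$$w(t)\le Ke^{-\gamma t}+(1+\eta)\int_{t_1}^tR(t,v)g(v)w(v)\,dv .$$
Since $(1+\eta)(1-\eta)<1$, Eq. (16) implies $w(t)=O(e^{-\gamma t})$.

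### D. Identification of the limit

We have shown that $w,\alpha\to0$ and that $\int_{-L}^tR(t,u)e^{\gamma(t-u)}du$ is bounded. We may therefore pass to the limit in (8) without discarding anything. Every limit point satisfies (11) and
$$Q_*=(1-s)\xi'(Q_*),\qquad\mu_*=1+Q_*\xi'(Q_*)+\xi'(1)-s\xi'(s).$$
Eliminating $\mu_*$ gives $f(s)=Q_*^2$. Lemma 3 then forces $s=Q_*=q_{\rm eq}$. Hence $Q(t)\to q_{\rm eq}$, which proves Theorem 1. $\square$

## V. A Phase with Exponentially Many Fibers

The construction rests on three scales of curvature. The planted well has curvature of order $n^4p$, the narrow random component $n^3p$, and the broad random component $n^2p$. The well dominates the free dynamics near $\tau$. It is constant on each slice, however, so there the narrow component takes over.

### A. The model and its landscape

For $s\le1-p^{-1/2}$, we have $\xi(s)\le(A+b)s^p\le s^2/2$. For larger $s$, we have $-s-\ln(1-s)\ge\frac12\ln p-1>A+b$. This gives the first condition in (1).

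Next, $h(1-2/(Ap))<0$, while for $s\ge1-2/(Ap)$,
$$(1-s)^2\xi''(s)\le4/A+4b/n^2<1 .$$
Thus $s_{\rm mg}<1-2/(Ap)<q_{\rm eq}$, and (1) and (2) hold. For large $b$, $h'(1-2/P)<0$, so $s_{\rm mg}>1-2/P$. It follows that $1-q_{\rm mg}^2\le2/P+4\xi'(1)/P^2$, and hence $r_{\rm mg}\le5/n^2$.

In this section grad and Hess denote intrinsic derivatives. The next lemma is proved in Appendix B.

**Lemma 5.** *Let $F$ be the Gaussian polynomial with covariance $N\langle x,y\rangle^d$. Fix a ball in $\mathbb S$ of radius $\sqrt{\Theta/d}$, with $\Theta\ge2$. With probability at least $1-e^{-N}$, throughout that ball,*
$$|F|/N\le K\sqrt{\ln\Theta},\qquad|{\rm grad}\,F|\le K\sqrt{d\ln\Theta},\qquad\|{\rm Hess}\,F\|\le Kd\sqrt{\ln\Theta},$$
*where $K$ is an absolute constant.*

Write $G=G_1+G_2$ for the components of degrees $p$ and $P$, and let $\Lambda=\sqrt{\ln n}$. On the cap $r\le2n$,
$$|G|/N\le Kn^2\Lambda,\quad|{\rm grad}\,G|\le Kn^2\Lambda\sqrt p,\quad\|{\rm Hess}\,G_1\|\le Kn^2\Lambda p,\quad\|{\rm Hess}\,G_2\|\le Kn^3\Lambda p. \tag{19}$$
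The first two bounds also hold for each component, and $|G_2|/N\le K\Lambda$. Here and below, $K$ may depend on $b$ but not on $n$ or $p$.

### B. Shattering of the slices

Fix $r\in[1/100,n]$ and work on the exact slice, a sphere of radius at least $(100p)^{-1/2}$. Condition on $G_1$. By (19), its intrinsic Hessian on the slice is bounded by $M=Kn^2\Lambda p$. Note that $M/P\to0$ as $n\to\infty$. Let $\nu\propto e^{G_1}$ on the slice.

*The measure $\nu$ is spread out.* In geodesic polar coordinates within radius $M^{-1/2}$ of any point, $G_1$ differs from an affine function by at most $N/2$. The spherical average of the exponential of an affine function increases with the radius. Comparing a small ball with the ball of radius $M^{-1/2}$ gives, for fixed $\rho>0$ and large $N$,
$$\sup_x\nu(B(x,\rho))\le(KM\rho^2)^{N/2}. \tag{20}$$

*Its typical gradient is small.* Gradient ascent of $G_1$ for time $1/M$ is a diffeomorphism with Jacobian at least $e^{-N}$. It raises $G_1$ by at least $N|{\rm grad}\,G_1|^2/(3M)$. Changing variables gives
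$$\int e^{N|{\rm grad}\,G_1|^2/(3M)}d\nu\le e^N .$$
So $|{\rm grad}\,G_1|^2\le6M$ outside a set of $\nu$-mass $e^{-N}$. Set $\rho=P^{-1/2}$. Around any such point, $G_1/N$ oscillates by at most $1$ within distance $6\rho$, once $n$ is large.

*The narrow component is nearly annealed.* Let $Z_2=\int e^{G_2}d\nu$, so $\mathbb EZ_2=e^{Nb/2}$. Define $\rho_0$ by $KM\rho_0^2=e^{-2b}$. Splitting at distance $\rho_0$ and using (20),
$$\frac{\mathbb EZ_2^2}{(\mathbb EZ_2)^2}=\iint e^{Nb\langle x,y\rangle^P}d\nu\,d\nu\le1+\exp\big(Nb\,e^{-P\rho_0^2/2}\big).$$
As $n\to\infty$, $P\rho_0^2\to\infty$. The function $\ln Z_2$ is $\sqrt{bN}$-Lipschitz in the standard Gaussian couplings. The Paley–Zygmund inequality and Gaussian concentration therefore give, for large $n$,
$$\mathbb P(Z_2<e^{-N/4}\mathbb EZ_2)\le e^{-cN}. \tag{21}$$

Call $\sigma$ *good* if
$$\int_{B(\sigma,6\rho)\setminus B(\sigma,\rho)}e^{G_2}d\nu\le e^{-N}\int_{B(\sigma,\rho/2)}e^{G_2}d\nu,\qquad\int_{B(\sigma,2\rho)}e^{G_2}d\nu\le2^{-N}n^{-N/3}.$$
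Plant $\sigma$ by drawing it from $\nu$ and adding $Nb\langle\sigma,\cdot\rangle^P$ to $G_2$. With probability at least $1-2e^{-N}$, the oscillation bound holds at $\sigma$, and the centered part of $G_2$ is bounded by $K_0\sqrt b\,N$ on $B(\sigma,6\rho)$. Here $K_0$ is absolute, by Lemma 5.

The added term is at least $7bN/8$ on $B(\sigma,\rho/2)$, and at most $e^{-1/2}bN$ outside $B(\sigma,\rho)$. The first condition therefore holds if
$$b\,(7/8-e^{-1/2})\ge2K_0\sqrt b+2+\ln12 .$$
This fixes $b$. The second integral is at most $(4KM/P)^{N/2}e^{N(b+K_0\sqrt b)}$, which meets the second condition for large $n$.

The planted probability that $\sigma$ is bad equals the expectation of $Z_2/\mathbb EZ_2$ times the Gibbs mass of the bad points. By (21) and Markov's inequality, that mass is at most $e^{-N/2}$ outside an event of exponentially small probability.

Two good points cannot be at a distance in $(3\rho/2,11\rho/2)$. Otherwise the small ball of each would lie in the annulus of the other, contradicting the first condition. Being within $3\rho/2$ is thus an equivalence relation on good points, and we take its classes as the fibers. Since $Z_2\ge1$, each has mass at most $2^{-N}n^{-N/3}$. Passing from the exact slice to $S_q$ proves part (b).

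### C. Reversible regime

The overlap $Q=\langle x,\tau\rangle$ has quadratic variation rate $2(1-Q^2)/N$ and drift
$$(1-Q^2)\xi'(Q)+\langle\tau,{\rm grad}\,G\rangle-(1-1/N)Q .$$
By (19), for $1/8\le r\le2n$ this drift is at least
$$(1-Q^2)\,p\,[AQ^{p-1}-Kn^2\Lambda]. \tag{22}$$
For $r\le2\ln n+1$ we have $Q^{p-1}\ge1/(2n)$, so (22) is positive. Any trajectory starting from $r\le2\ln n$ therefore reaches $r\le1/4$ in bounded time, with probability tending to one.

For $1/4\le r\le1/2$, (22) is at least $(1-Q^2)Ap/2$. The function $\varphi=e^{-NApQ/2}$ then satisfies $\mathcal L\varphi\le0$. For $r\le1/4$ it satisfies $\mathcal L\varphi\le O(N)\varphi$. The overlaps at $r=1/4$ and $r=1/2$ differ by at least $1/(8p)$. By optional stopping, from any start with $r\le1/4$,
$$\mathbb P(\text{exit }\mathcal K\text{ by time }t)\le(1+O(Nt))\,e^{-NA/16}. \tag{23}$$

On $\mathcal K$, the Hessian of the planted term is at most
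$$(1-Q^2)\xi''(Q)-Q\xi'(Q)\le ApQ^{p-2}(r-1)+2bP\le-\tfrac38Ap+2bP .$$
With (19), this gives ${\rm Hess}\,H\le-\kappa$, where $\kappa=Ap/4$. The cap is geodesically convex, and its squared geodesic diameter in Euclidean units is at most $4N/p$.

Let $\mathcal T_t$ be the semigroup reflected at $\partial\mathcal K$. Under this curvature bound and with a convex boundary, Wang's Harnack inequality [18] states that
$$(\mathcal T_t\psi(x))^2\le\mathcal T_t\psi^2(y)\,\exp\frac{\kappa\,{\rm dist}(x,y)^2}{e^{2\kappa t}-1}\le\mathcal T_t\psi^2(y)\,e^{N\varepsilon_{2t}}.$$
Let $k_t$ be the kernel of $\mathcal T_t$ relative to $\pi(\cdot|\mathcal K)$, and write $k_x=k_t(x,\cdot)$. Averaging over $y$ gives $\int k_x^2\le e^{N\varepsilon_{2t}}$, and hence $k_{2t}\le e^{N\varepsilon_{2t}}$. Taking $\psi=k_x/k_y$ gives $\int k_x^2/k_y\le e^{N\varepsilon_{2t}}$. Also
$$\int k_xk_y\int k_x^2/k_y\ge\Big(\int k_x^{3/2}\Big)^2\ge1 .$$
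Together these yield
$$|\ln k_t(x,y)|\le N\varepsilon_t. \tag{24}$$

Under the uniformly log-concave measure $\pi(\cdot|\mathcal K)$, the overlap has Gaussian concentration at speed $N$ around its median. By (23) and (24), trajectories from all starts with $r\le2\ln n$ approach that median as $N\to\infty$ and then $t\to\infty$. Theorem 1, applied to a slice near $q_{\rm eq}$, identifies the limit of the median as $q_{\rm eq}$. Hence $r_{\rm irr}\ge2\ln n$.

For $r\in[1/100,1/10]$, a volume comparison and (19) give $V(q)\le Ar/2+Kn^2\Lambda\le A/18$. The exit probability (23) is thus at most $e^{-NA/200}$ times the reflected probability of ending in $S_q$. Equation (24) gives the estimate of $V_t(q)$. It also shows that, up to this exit error, the conditioned endpoint has density at most $(1+o(1))e^{2N\varepsilon_t}$ relative to $\pi_q$. Part (c) now follows from part (b).

### D. Irreversible regime

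Let $E$ be the zone $8\ln n\le r\le8\ln n+1$. On $E$, the planted term is at most $(1+b)N$, and Lemma 5 gives $H/N\le Kn^2\sqrt{\ln\ln n}$.

The slice $r=n$ has larger volume than $E$. It contains at least $n^{N/3}$ points at mutual distances at least $p^{-1/2}$. The values of $G_1$ at these points have correlations at most $e^{-1/2}$. By Sudakov's inequality and Gaussian concentration, their maximum is at least $c\,n^2\Lambda N$, with $c$ absolute.

By (19), $G_1$ drops by at most $N$ within distance $n^{-3}p^{-1/2}$ of the maximizer. That ball occupies a fraction at least $n^{-4N}$ of the slice. Therefore $\pi(E)/\pi(S_q)\le e^{-N}$ for large $n$.

By (13), the expected time spent in $E$ during any fixed interval is exponentially small. The overlap has bounded drift and a vanishing martingale part, so crossing $E$ takes a time bounded below, with probability tending to one. The slice $r=n$ is thus not reversible. This proves $r_{\rm irr}\le n$ and completes Theorem 2. $\square$

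## VI. Discussion and Open Questions

The two possibilities raised in Ref. [1] have different fates. Under (1) and (2), irreversibility cannot precede marginality. By contrast, dominance by a few deep fibers depends on the model, and it can fail at the point of irreversibility itself. The example also shows that a fibered slice is not evidence of a rough landscape. Fixing the overlap removes the restoring force of the well and can expose roughness that the free dynamics easily overcomes.

Several questions remain. Theorem 1 does not give the strict inequality $q_{\rm irr}<q_{\rm mg}$, and it does not cover mixtures with a further replicon zero at or above $q_{\rm eq}$. It excludes the proposed route to non-anomalous instantons, but not other routes. We determine the long-time dynamical potential only in the window of Theorem 2(c), and we make no claim about which fibers carry the escape on exponentially long times. Finally, the degrees in the example are chosen for ease of proof. Whether the same phase occurs at moderate degrees is open.

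## Appendix A: Derivation of the Dynamical Equations

### 1. Nested subspheres

Let $s_{-1}=0$ and $s_{j+1}=q^2+\bar\chi^2\xi'(s_j)$, so that $s_0=q^2$. This map is increasing and strictly convex, with slope at most one at its fixed point $\bar s$. Hence $s_j\uparrow\bar s$. Put $\lambda_j^2=\xi'(s_j)-\xi'(s_{j-1})$.

Start from $m_{-1}=0$, $m_0=q\tau$ and $E_0={\rm span}(\tau)$. Let $e_{j+1}$ be the normalized projection of $\nabla G(m_j)$ onto $E_j^\perp$, and set
$$E_{j+1}=E_j+{\rm span}(e_{j+1}),\qquad m_{j+1}=m_j+\bar\chi\lambda_je_{j+1}.$$
Then $\langle m_i,m_j\rangle=s_{\min(i,j)}$. Let $\mathbb S_j=\{x\in\mathbb S:x-m_j\perp E_j\}$, with Gibbs measure $\pi^{(j)}$ and partition function $Z^{(j)}$. The sphere $\mathbb S_0$ is the exact slice.

Let $\mathcal F_j$ be generated by $\tau$, the gradients at $m_0,\dots,m_{j-1}$, and $G|_{E_j}$. These are successively chosen linear observations, so Gaussian conditioning applies. For $\sigma\in\mathbb S_j$, the functional $G(\sigma)-G(m_j)-\nabla G(m_{j-1})\cdot(\sigma-m_j)$ is uncorrelated with all of them. Therefore
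$$\tfrac1N{\rm Cov}(G(x),G(\sigma)|\mathcal F_j)=\xi(\langle x,\sigma\rangle)-\xi(\langle x,m_j\rangle)-\xi'(\langle x,m_{j-1}\rangle)\langle x,\sigma-m_j\rangle. \tag{A1}$$

Up to a constant, the field on $\mathbb S_j$ is the model of Eq. (3), with $z=s_j$, $e=e_{j+1}$ and $\lambda=\lambda_j+o(1)$. Take $s=\bar s$. The function (4) decreases to zero on $[s_j,\bar s]$, and equals $h(\bar s)-h(u)\le0$ afterwards. So (3) is exact. The case $j=0$, together with the upper bound (3) at $z=q'^2$, gives (9).

We use two further consequences.

* Tilting by $e^{Ny\langle x,e_{j+1}\rangle}$ replaces $\lambda_j$ by $\lambda_j+y$. By (3), the free energy rises by at most $\bar\chi(\lambda_jy+y^2/2)$. Hence $\langle x,e_{j+1}\rangle$ concentrates at $\bar\chi\lambda_j$ under $\pi^{(j)}$, with exponentially small tails.
* Comparing (3) with the variance in (A1) gives $Z^{(k)}/\mathbb E[Z^{(k)}|\mathcal F_k]=e^{-N(\eta_k+o(1))}$, with $\eta_k\to0$.

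### 2. A conditionally planted Euler scheme

Fix $L$, a time horizon and a small step $\delta$ dividing $L$. Starting at time $-L$, define
$$y_{i+1}=y_i+\delta\,[\nabla H(y_i)-\mu_iy_i]+\sqrt2\,\Delta W_i ,$$
where $\mu_i$ is the multiplier at $y_i$. At negative times, apply $\Pi$ to the bracket. Truncate the drift outside $|y|\le2$ to make it globally Lipschitz. The true dynamics differs from the corresponding continuous equation by a projection of the noise of corank at most two and by an $O(1/N)$ drift. By Gronwall's lemma, the scheme approximates it within $O(\sqrt\delta)$ as $N\to\infty$, uniformly in the start.

In the *conditionally planted* model, $y_0$ is uniform on $\mathbb S_k$, and $N$ times (A1), with $j=k$ and $\sigma=y_0$, is added to $H$. Up to $o(1)$, the vector $y_0-m_k$ is an independent Gaussian vector.

Apply state evolution to $m_0,\dots,m_{k-1},y_0,y_1,\dots$, replacing empirical coefficients by their limits at each step. Denote the resulting Gaussian vectors by $z(m_j)$ and $z_i$. The difference $z(m_j)-z(m_{j-1})$ is asymptotically orthogonal to the earlier vectors and has norm $\lambda_j$. By induction, $m_{j+1}=q\tau+\bar\chi z(m_j)+o(1)$.

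The iterate $y_i$ involves $z(m_j)$ only for $j\ge k-1-i$. As $k\to\infty$ with the number of steps fixed, all the relevant $m_j$ merge into one vector $m$. Write $a_i=\langle y_i,m\rangle$ and $w_i=\langle y_i,y_0-m\rangle$. Let $\tilde w_i$ be the total coefficient of the $z(m_j)$ in $y_i$. Differentiating (A1) and adding the reaction terms of state evolution gives, in the limit,
$$\nabla H(y_i)=\xi'(Q_i)\tau+z_i+\sum_{l<i}\xi''(C_{il})r_{il}y_l+\alpha_iy_0+\xi''(a_i)(\tilde w_i-w_i)m. \tag{A2}$$

Initially $\tilde w_0=w_0=\bar\chi$. If the last term vanishes up to step $i$, then $y_{i+1}$ is a combination of $y_0$, $\tau$, the $z_l$ and the noises. Both $\tilde w_{i+1}$ and $w_{i+1}$ then equal $\bar\chi$ times the coefficient of $y_0$. The last term therefore always vanishes.

The inner products needed to close the equations are
$$\langle z_i,z_l\rangle=\xi'(C_{il}),\qquad\langle z_i,y_0\rangle=\langle z_i,m\rangle=\bar\chi\xi'(a_i).$$
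For $\delta\mu_i<1$, induction shows that $y_i$ is a nonnegative combination of $\tau$, $\Pi y_0$, the $z_l$ and the $\Delta W_l$, and that $C_{il},a_i,w_i\ge0$.

Pairing (A2) with $\tau$, $y_i$ and $y_0-m$ gives the discrete forms of $F_\tau$, $F_x$ and (7). The coefficient of $z_l$ gives the discrete form of (6), for $R_{il}=r_{il}/\delta$. The noise $\sqrt2\Delta W_l$ propagates with the same coefficient $R_{il}$. Hence
$$\langle y_i,\Delta W_l\rangle=\sqrt2\,\delta R_{il},\qquad2\delta\sum_lR_{il}^2\le|y_i|^2. \tag{A3}$$

### 3. Removing the planting

Consider any of these finitely many overlaps or multipliers. Given $\mathcal F_k$, and outside an event of exponentially small probability, it is $K/\sqrt N$-Lipschitz in the remaining standard Gaussian variables. The constant $K$ does not depend on $k$. For large $k$, and with probability tending to one over $\mathcal F_k$, its conditionally planted probability of deviating by $\varepsilon$ from the limit above is therefore at most $e^{-cN}$. The rate $c$ does not depend on $k$.

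Take $k$ so large that $\eta_k<c/4$. The change of measure has density $Z^{(k)}/\mathbb E[Z^{(k)}|\mathcal F_k]$. By Markov's inequality, for typical disorder the deviation has probability at most $e^{-cN/2}$ when $y_0\sim\pi^{(k)}$.

Now descend from $\pi^{(j+1)}$ to $\pi^{(j)}$. All but exponentially little of $\pi^{(j)}$ lies in a band of any fixed width $\delta'$ around $\mathbb S_{j+1}$. Projecting that band onto $\mathbb S_{j+1}$ changes the observable by $O(\delta')$ and the Gibbs weight by a factor $e^{O(\delta'N)}$. For small $\delta'$ the exponential bound survives, with an arbitrarily small increase of $\varepsilon$. After $k$ steps it holds for $y_0\sim\pi_q$.

For the observable $\langle y_i,\tau\rangle$ we also need the exceptional disorder to be exponentially rare. Changing the standard Gaussian couplings by Euclidean distance $\delta'\sqrt N$ changes $H/N$ and $\nabla H$ uniformly by $O(\delta')$. For small $\delta'$, the bound thus persists, with slightly worse constants, on that neighborhood of the typical set. By Gaussian isoperimetry, the complement of the neighborhood has exponentially small probability. The bound therefore transfers to the equilibrium ensemble.

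### 4. Continuous time

As $\delta\to0$, the discrete $C,Q,a,\mu$ converge uniformly on compact time sets, because they approximate the same process. By (A3), the discrete kernel $\Sigma$ has bounded integral over bounded lags. Gronwall's lemma then bounds $R$ on bounded lags. Equation (6) is Lipschitz in bounded $R$, so the discrete responses converge as well. The sums become the integrals of Proposition 4. $\square$

## Appendix B: Local Bounds on the Landscape

We prove Lemma 5. Cover the given ball by at most $(9\Theta)^{N/2}$ balls of radius $d^{-1/2}$. Around a center $z$, write $x=uz+y$ with $y\perp z$. Then
$$F(x)=\sum_{k=0}^d\binom dk^{1/2}u^{d-k}J_k(y,\dots,y),$$
where the $J_k$ may be realized as tensors with independent Gaussian entries of variance $N^{1-k}$.

The supremum of $J_k/N$ over $k$-tuples of unit vectors has mean at most $k$, by the Sudakov–Fernique inequality. It has Gaussian tails of variance $1/N$. By a union bound, with probability at least $1-e^{-N}$ all these tensors are bounded by $K(k+1)N\sqrt{\ln\Theta}$ on unit vectors, for all $k$ and all centers.

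In a covering ball, $\binom dk^{1/2}|y|^k\le(k!)^{-1/2}$. Along a unit-speed geodesic,
$$|y'|\le1,\qquad|y''|\le|y|,\qquad|u'|\le|y|\le d^{-1/2},\qquad|u''|\le1 .$$
For $j=0,1,2$, the $j$th derivative of the $k$th term is therefore at most
$$KN\,d^{j/2}(k+1)^{j+1}(k!)^{-1/2}\sqrt{\ln\Theta}.$$
Summing over $k$ proves the lemma. $\square$
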